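\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\relint}{relint}

\title{Gradient Descent via Stochastic Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In one dimension, every instance of Follow the Regularized Leader is an instance of Follow the Perturbed Leader. We ask on which decision sets this remains true for the squared Euclidean norm, that is, when the Euclidean projection is the expected output of one perturbed linear optimization. We answer the question for all polytopes, with no assumption on the noise. The polytope must be an orthogonal product of two kinds of factors: a union of orthoschemes with a common hypotenuse, and simplices obtained by projecting an orthoscheme along its hypotenuse. Among all convex bodies, we characterize those for which noise on a line suffices, and we show that the entire one-dimensional duality extends to them. Noise with a density works only for rectangular boxes.
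\end{abstract}

\section{Introduction}

In online linear optimization, a learner repeatedly picks an action from a convex set $\cX$, knowing only the sum $\Theta$ of the past reward vectors. The greedy action $\argmax_{w\in\cX}\ip{w}{\Theta}$ is too unstable to give low regret, and there are two standard repairs. Follow the Regularized Leader (FTRL) subtracts a strongly convex penalty from the objective. Follow the Perturbed Leader (FTPL) adds a random vector to $\Theta$ \citep{KV05}.

\citet{ALST14} described the two repairs as two smoothings of the support function of $\cX$: an infimal convolution for FTRL, and an ordinary convolution for FTPL. They proved that on an interval the two families of algorithms coincide. In higher dimensions every perturbation still defines a regularizer, but the converse can fail.

In this paper, we fix the regularizer and let the decision set vary. With the penalty $\frac12\|w\|^2$, FTRL is lazy gradient descent, and it plays the Euclidean projection of $\Theta$ onto $\cX$. \emph{On which decision sets is gradient descent a perturbed leader?} On such a set, one call to a linear optimization oracle gives an unbiased estimate of the projection, and FTPL inherits every bound on the expected regret of gradient descent.

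An \emph{orthoscheme} is the convex hull of a path with mutually orthogonal steps. Its \emph{hypotenuse} joins the two ends of the path. Our main result, Theorem~\ref{thm:main}, says that a polytope has the property if and only if it is an orthogonal product of a union of orthoschemes sharing a hypotenuse with any number of \emph{cyclic simplices}, which are the shadows of orthoschemes along their hypotenuses. Although the noise may be arbitrary, one uniform random number per factor always suffices. For convex bodies that need not be polytopes, we settle the cases in which the noise lies on a line (Theorem~\ref{thm:line}) or spans the whole space (Corollary~\ref{cor:density}). We do not settle the remaining case, of a non-polytope with noise spanning a subspace of intermediate dimension.

The earlier impossibility results that we know of concern the probability simplex. \citet{HS02} showed that the logarithmic barrier does not come from a perturbation once there are four experts, and \citet{KT19} did the same for the Tsallis entropy; see also \citet{FLW17}. Closest to our question is the theorem of \citet{JW10} that a linear demand system cannot arise from random utilities with a density. \citet{AV15} discuss the role of that assumption. Corollary~\ref{cor:density} gives the analogous statement for every convex body, and Corollary~\ref{cor:experts} lists all quadratic regularizers on the simplex that arise from any noise.

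Three positive examples are classical, and we do not claim them. The level sets of an isotonic regression, and of more general submodular proximal problems, solve a one-parameter family of combinatorial problems \citep{CD09,Bach13}. The spectral theorem gives the same conclusion for the matrix interval $\{0\preceq W\preceq I\}$. The circular city of \citet{Salop79}, with quadratic transport costs \citep{Econ89}, has linear demand, and it is our cyclic example in different coordinates. We identify the geometry shared by the first two, which has infinitely many further combinatorial types already in $\RR^3$. Our main contribution is the proof that, for polytopes, nothing else occurs.

The question also arises in structured prediction, where Euclidean projection \citep{NMBC18} and random perturbation \citep{BBTCVB20} are competing ways to make a linear optimizer differentiable. Theorem~\ref{thm:main} determines when they give the same map.

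\section{Preliminaries}

\subsection{Convex Analysis}

All norms are Euclidean. The decision set $\cX\subset\RR^N$ is compact and convex. By passing to its affine hull, we assume that it has nonempty interior. Its \emph{baseline potential} is $\Phi(z)=\Phi_\cX(z)=\max_{w\in\cX}\ip{w}{z}$.

For a face $F$, let $\lin F$ be its direction space and let $c_F$ be the orthogonal projection of a point $c$ onto its affine hull. The normal cone $\cN(F)$ consists of the vectors $z$ such that every point of $F$ maximizes $\ip{\cdot}{z}$ over $\cX$. We use the same letter for an edge and for the difference of its endpoints, and we call $\cN(e)$ the \emph{wall} of the edge $e$. For a polytope, $\nabla\Phi$ jumps by $e$ across this wall, so as a distribution
\begin{equation}\label{eq:hess}
\nabla^2\Phi=\sum_{\text{edges }e}\frac{ee^T}{\|e\|}\,\vol_{N-1}\big|_{\cN(e)}.
\end{equation}
We use two standard facts about polytopes: the edge graph is connected, and every closed edge path is a signed sum of boundaries of $2$-faces.

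\subsection{Two Smoothings of the Baseline Potential}

The potential of gradient descent is the inf-conv smoothing
\[
M(\Theta)=\max_{w\in\cX}\big\{\ip{w}{\Theta}-\tfrac12\|w\|^2\big\}.
\]
Its gradient is the projection $P_\cX$. Hence $0\preceq\nabla^2M\preceq I$, and $M(y)=\frac12\|y\|^2$ for $y\in\cX$. The potential of FTPL with perturbation $-c$ is the stochastic smoothing $\EE\,\Phi(\Theta-c)$. By Fubini's theorem, for almost every $\Theta$ the maximizer of $\ip{\cdot}{\Theta-c}$ is almost surely unique.

\begin{definition}
A random vector $c$ \emph{represents} $\cX$ if, for almost every $\Theta\in\RR^N$,
\begin{equation}\label{eq:rep}
P_\cX(\Theta)=\EE\Big[\argmax_{w\in\cX}\ip{w}{\Theta-c}\Big].
\end{equation}
We say that $\cX$ is \emph{representable} if such a $c$ exists.
\end{definition}

The property is preserved when $\cX$ and $c$ are moved by the same similarity. It holds whenever the two potentials differ by a constant. The learning rate plays no role, since $-\eta c$ then reproduces $P_\cX(\Theta/\eta)$. We write $C$ for the support of $c$, and we say that $c$ \emph{charges} a set if it lies there with positive probability.

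\begin{lemma}\label{lem:basic}
A random vector $c$ represents $\cX$ if and only if, for every $y\in\cX$, there is a random maximizer $W\in\cX$ of $\ip{\cdot}{y-c}$ with $\EE W=y$. In that case:
\begin{enumerate}
\item[(a)] For every face $F$, the projection $c_F$ represents $F$. For an edge $e$, the point $c_e$ is uniform on $e$.
\item[(b)] $C\subseteq\cX$, and $\ip{c-x}{w-x}\ge0$ for all $c\in C$, all extreme points $x$, and all $w\in\cX$.
\item[(c)] The extreme points lie on a sphere centered at $o=\EE c$. If its radius is $\rho$ and $o$ is the origin, then $\EE\,\Phi(\Theta-c)=M(\Theta)+\rho^2/2$. For every $\Theta$, the maximizer in Equation~\ref{eq:rep} is almost surely unique and the equation holds.
\item[(d)] If $\cX$ is a simplex, the law of $c$ is determined by $\cX$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:basic}.
\end{proof}

\section{Gradient Descent via a Single Random Number}

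\subsection{Noise on a Line}

A \emph{chain} from $a$ to $b$ is a sequence $a=x_0,x_1,\dots,x_k=b$ whose steps $f_i=x_i-x_{i-1}$ are nonzero and mutually orthogonal. By Thales' theorem, its points lie on the sphere with diameter $[a,b]$.

\begin{definition}
The set $\cX$ is a \emph{Thales body} with \emph{axis} $[a,b]$ if
\begin{enumerate}
\item[(T1)] $\cX$ is a union of convex hulls of chains from $a$ to $b$, and
\item[(T2)] $\ip{a-x}{w-x}\ge0$ for every extreme point $x$ and every $w\in\cX$.
\end{enumerate}
\end{definition}

Translate the axis to $[0,d]$. Under (T1), $\cX$ lies in the ball with diameter $[0,d]$. Its extreme points are therefore exactly the points of its chains, and they satisfy $\|x\|^2=\ip{x}{d}$. Condition (T2) then reads
\begin{equation}\label{eq:min}
\ip{x}{x'}\le\min\{\|x\|^2,\|x'\|^2\}\qquad\text{for all extreme points }x,x'.
\end{equation}
Equality holds when $x$ and $x'$ belong to a common chain. Two consequences of Equation~\ref{eq:min} are
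\begin{equation}\label{eq:two}
\ip{w}{x}\le\|x\|^2\quad\text{and}\quad\ip{w}{d-x}\ge0\qquad\text{for }w\in\cX\text{ and extreme }x.
\end{equation}
For a polytope, (T2) follows from (T1). Indeed, a chain whose hull contains the midpoint of an edge contains both of its endpoints. So $\ip{\cdot}{x}$ does not increase along any edge leaving $x$.

\paragraph{FTPL-FTRL Duality}
By (T1), every $w\in\cX$ can be written as $w=\sum_i\lambda_if_i$, where the $f_i$ are the steps of a chain in $\cX$ and $1\ge\lambda_1\ge\dots\ge\lambda_k\ge0$. The $\lambda_i$ behave like eigenvalues, and the one-dimensional correspondence of \citet{ALST14} carries over in full.

\begin{theorem}\label{thm:duality}
Let $\cX$ be a Thales body with axis $[0,d]$. Let $\xi$ be an integrable real random variable with quantile function $Q$, and put $r(\lambda)=\int_0^\lambda Q$. Then $\cR(w)=\sum_i\|f_i\|^2r(\lambda_i)$ is well defined, and
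\[
\EE\,\Phi(\Theta-\xi d)=\max_{w\in\cX}\{\ip{w}{\Theta}-\cR(w)\}.
\]
\end{theorem}

\begin{proof}
The left side is the maximum of $\int_0^1\big(\ip{W_t}{\Theta}-Q(t)\ip{W_t}{d}\big)dt$ over measurable maps $t\mapsto W_t\in\cX$. Fix $w=\int_0^1W_t\,dt$. The map $W^*_t=\sum_if_i\mathbf 1\{t<\lambda_i\}$ also has integral $w$. For $x=W_t^*$, Equation~\ref{eq:two} gives
\[
\int_0^t\ip{W_s}{d}\,ds=\int_0^t\ip{W_s}{x}\,ds+\int_0^t\ip{W_s}{d-x}\,ds\le t\|x\|^2+\ip{w}{d-x},
\]
with equality for $W=W^*$. At $t=1$ the left side is $\ip{w}{d}$ for every $W$. Since $Q$ is nondecreasing, integration by parts shows that $W^*$ minimizes $\int_0^1Q(t)\ip{W_t}{d}\,dt$ among the maps with integral $w$. The minimum equals $\sum_i\|f_i\|^2r(\lambda_i)$.
\end{proof}

\begin{theorem}\label{thm:line}
A convex body is represented by noise supported on a line if and only if it is a Thales body. The noise is then uniform on an axis.
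\end{theorem}

\begin{proof}
For $\xi$ uniform on $[0,1]$, Theorem~\ref{thm:duality} gives $\cR(w)=\frac12\|w\|^2$. This proves sufficiency.

For necessity, note that $c$ has no atom, since an atom at $\Theta$ would contradict the uniqueness in Lemma~\ref{lem:basic}(c). After a translation, write $c=td$, where $t\in[0,1]$ has both $0$ and $1$ in its support. Equation~\ref{eq:rep} at $\Theta=0$ and at $\Theta=d$ shows that $0$ and $d$ are the unique minimizer and maximizer of $\ip{\cdot}{d}$. At $\Theta=\lambda d$ it gives $\PP(t<\lambda)=\lambda$, so $t$ is uniform. Lemma~\ref{lem:basic}(c) now gives $\|x\|^2=\ip{x}{d}$ for extreme $x$. Lemma~\ref{lem:basic}(b) with $c=0$ gives (T2) and Equation~\ref{eq:min}.

Fix $y\in\cX$, and let $W_t$ be the maximizer of $\ip{\cdot}{y-td}$. It is an extreme point for almost every $t$, its mean is $y$, and $s(t)=\ip{W_t}{d}=\|W_t\|^2$ is nonincreasing. The two potentials agree at $0$, so they agree at $y$:
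\[
\|y\|^2-\int_0^1t\,s(t)\,dt=\tfrac12\|y\|^2.
\]
Consequently,
\[
\|y\|^2=\iint\ip{W_t}{W_{t'}}\,dt\,dt'\le\iint\min\{s(t),s(t')\}\,dt\,dt'=2\int_0^1t\,s(t)\,dt=\|y\|^2.
\]
Thus Equation~\ref{eq:min} is an equality for all pairs in the support of the law of $W_t$. It remains one if we add $0$ and $d$. Any finite set of points with this Gram matrix, ordered by norm, has orthogonal steps. The support is therefore finite, and together with $0$ and $d$ it forms a chain whose hull contains $y$.
\end{proof}

\paragraph{Examples}
The order polytope $\{w\in[0,1]^N:w_i\le w_j\text{ whenever }i\prec j\}$ is a Thales body, because the level sets of $w$ form a chain. This is the triangulation of \citet{Stanley86}; \citet{BM10} study abstract complexes glued from such orthoschemes. The matrix interval $\{0\preceq W\preceq I\}$ is a Thales body by the spectral theorem. So is any convex quadrilateral with two opposite right angles.

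There are many more. Let $d\in\RR^3$ be a unit vector, let $p\ge3$, and let $\omega_1,\dots,\omega_{2p}$ be equally spaced unit vectors in $d^\perp$. Put $h=\cos(\pi/p)/(1+\cos(\pi/p))$, let $h_j$ alternate between $h$ and $1-h$, and set $x_j=h_jd+\sqrt{h(1-h)}\,\omega_j$. The points $0,d,x_1,\dots,x_{2p}$ satisfy Equation~\ref{eq:min}, with equality for consecutive $x_j$. Every $y\in\RR^3$ is a multiple of $d$ plus a nonnegative combination of two consecutive $x_j$. Hence $y=\sum_{i\le3}\lambda_if_i$ along a chain, with $\lambda_1\ge\lambda_2\ge\lambda_3$. If $y$ is in the convex hull of the points, Equation~\ref{eq:two} gives $\lambda_1\le1$ and $\lambda_3\ge0$. The hull is therefore a Thales polytope with $2p+2$ vertices. For $p=3$ it is the cube.

\subsection{Noise on a Cycle}\label{sec:cycle}

For $\sigma>0$, consider the closed curve $v(t)=\sigma(\mathbf 1_{[0,t)}-t)$ in $L^2[0,1]$, where $t\in\RR/\mathbb Z$. If $s$ and $t$ cut the circle into arcs of lengths $q$ and $1-q$, then $\|v(s)-v(t)\|^2=\sigma^2q(1-q)$.

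\begin{definition}
A \emph{cyclic simplex} is a set congruent to $S=\conv\{v_1,\dots,v_m\}$, where $v_j=v(t_j)$ for $m\ge3$ distinct \emph{marks} $t_1,\dots,t_m$ in cyclic order.
\end{definition}

Equivalently, $S$ is the projection of an orthoscheme with $m$ steps along its hypotenuse. Such simplices appear in \citet{Fiedler11}. We call $e_j=[v_{j-1},v_j]$ a \emph{cycle edge}, with indices taken modulo $m$, and we write $q_j$ for the length of its arc.

The space $\lin S$ consists of the mean-zero functions that are constant between marks, so projecting onto it means averaging over arcs. Suppose that $t$ splits an arc into pieces of lengths $a$ and $b$. Then $v(t)$ projects to the point that divides the corresponding edge in the ratio $a:b$, and
\begin{equation}\label{eq:height}
\|v(t)-v(t)_S\|^2=\sigma^2\frac{ab}{a+b}.
\end{equation}
This also holds when there are only two marks.

\begin{lemma}\label{lem:cycle}
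A cyclic simplex $S$ is represented by $c=v(t)_S$ with $t$ uniform. That is, $c$ picks the cycle edge $e_j$ with probability $q_j$ and is uniform on it.
\end{lemma}

\begin{proof}
Take $\sigma=1$ and $y=\sum_j\lambda_jv_j\in S$. As a function on $(0,1)$, $y$ equals $-\Lambda$, where $\Lambda:\RR\to\RR$ is a step function with a jump of $\lambda_j$ at every point of $t_j+\mathbb Z$. Note that $\Lambda(s+1)=\Lambda(s)+1$. The periodic function $g(s)=\ip{v(s)}{y-v(t)}$ has derivative $t-\Lambda(s)$ on $(t,t+1)$. It is concave there and has equal values at the two ends. For almost every $t$, it is therefore maximized at the point where $\Lambda$ jumps across the level $t$. That point is $t_j$ modulo $1$ with probability $\lambda_j$. The maximizing vertex thus has mean $y$, and Lemma~\ref{lem:basic} applies.
\end{proof}

By Lemma~\ref{lem:basic}(d), this is the only noise that represents $S$. We record three further properties. Let $G_j$ be the facet of $S$ opposite to $v_j$, let $n_j\in\lin S$ be its outer unit normal, and let $\Delta_j=\conv\{v_{j-1},v_j,v_{j+1}\}$.
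\begin{enumerate}
\item[(P1)] Every face of $S$ of dimension at least two is cyclic, and the cyclic triangles are exactly the acute triangles. Indeed, $\ip{e_i}{e_j}=-\sigma^2q_iq_j$ for $i\ne j$, and for $m=3$ any three negative numbers have this form.
\item[(P2)] The altitude from $v_j$ ends in the open segment $(v_{j-1},v_{j+1})$. Hence $n_j\in\lin\Delta_j$, and a move along $n_j$ transfers barycentric weight from $v_j$ to both of its neighbors.
\item[(P3)] Let $y$ be in the relative interior of a cycle edge contained in $G_i$. Then there are arbitrarily small $\zeta\in\lin S$ such that $y+\zeta\in\relint G_i$ and every point of $\Delta_i$ maximizes $\ip{\cdot}{\zeta}$ over $S$. For $m=3$, take $\zeta=0$. For $m\ge4$, use (P2) to spread weight along the path $v_{i+1},\dots,v_{i-1}$ by adding small positive multiples of the $n_j$ with $j\notin\{i-1,i,i+1\}$. Each of the corresponding facets $G_j$ contains $\Delta_i$.
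\end{enumerate}

\section{Gradient Descent via General Perturbations}

\begin{theorem}\label{thm:main}
A polytope is representable if and only if it is congruent to an orthogonal product
\[
\cX_0\times S_1\times\dots\times S_k,\qquad k\ge0,
\]
where $\cX_0$ is a Thales polytope or a point, and each $S_i$ is a cyclic simplex.
\end{theorem}

\begin{proof}
Projection and linear optimization both act separately on the factors of an orthogonal product. Sufficiency therefore follows from Theorem~\ref{thm:line} and Lemma~\ref{lem:cycle}.

For necessity, we use induction on the dimension. If no $2$-face is an acute triangle, Lemma~\ref{lem:colors} shows that $\cX$ is a Thales polytope. Otherwise $\cX$ has a cyclic face, and Lemma~\ref{lem:split} gives $\cX=S\times\cX'$ with $S$ cyclic. The factor $\cX'$ is congruent to a face of $\cX$, so it is representable by Lemma~\ref{lem:basic}(a).
\end{proof}

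\subsection{Polygons}

\begin{lemma}\label{lem:polygon}
If $c$ represents a polygon, then one of the following holds.
\begin{enumerate}
\item[(i)] The polygon is a rectangle.
\item[(ii)] It is a right triangle, or a quadrilateral with exactly two right angles, which are opposite. The noise is uniform on the segment joining the two other vertices.
\item[(iii)] It is an acute triangle, and the noise is that of Lemma~\ref{lem:cycle}.
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that the angle at a vertex $v\notin C$ is right. Let $w_1,w_2$ be the neighbors of $v$, in the unit directions $\tau_1,\tau_2$. By Lemma~\ref{lem:basic}(b), $v-C$ is a compact subset of $\cN(v)\setminus\{0\}$. So for small $\theta$, the maximizer at $\Theta=v+\theta$ is $v$, $w_1$ or $w_2$, and it is $w_i$ exactly when $\ip{c-v}{\tau_i}<\ip{\theta}{\tau_i}$. Since $c$ projects uniformly onto each edge, Equation~\ref{eq:rep} becomes
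\[
P_\cX(v+\theta)=v+\ip{\theta}{\tau_1}_+\tau_1+\ip{\theta}{\tau_2}_+\tau_2.
\]
For $\theta=\varepsilon(\tau_1+\tau_2)$ the left side is $v+\theta$, which forces $\ip{\tau_1}{\tau_2}=0$.

Suppose that the polygon is not a rectangle, and let $v\in C$ be a vertex whose angle is not right. List the vertices around the circumcircle as $v,x_1,\dots,x_k$. By Lemma~\ref{lem:basic}(b), no angle $\angle vx_ix_j$ is obtuse. For $1<j<k$, the angles $\angle vx_1x_j$ and $\angle vx_kx_j$ are supplementary. Both are then right, so $x_j$ is antipodal to $v$. Hence $k\le3$, and $k=3$ gives the quadrilateral in (ii). A triangle has at least two vertices in $C$, so it has no obtuse angle.

It remains to identify the noise. In case (iii), use Lemma~\ref{lem:basic}(d). In case (ii), let $d$ be the stated segment. Every edge satisfies $|\ip{d}{e}|=\|e\|^2$, so $\operatorname{Var}\ip{c}{e}=\|e\|^4/12=\ip{d}{e}^2/12$. There are at least three edge directions, so $\operatorname{Cov}(c)=dd^T/12$. Thus $c$ lies on the line through the circumcenter in the direction $d$, and Theorem~\ref{thm:line} applies.
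\end{proof}

\subsection{Polytopes without Acute Triangles}

The idea is to split the baseline potential into pieces, each of which sees only one uniform random variable. The Hessian of each smoothed piece is a sum of rank-one projections, and the bound $\nabla^2M\preceq I$ forces these to be orthogonal. The splitting follows the description of Minkowski summands by \citet{Shephard63}.

\begin{lemma}\label{lem:colors}
A representable polytope with no acute triangle among its $2$-faces is a Thales polytope.
\end{lemma}

\begin{proof}
Take $o$ as the origin. Both endpoints of an edge $e$ lie on a sphere centered at $0$, so $T_e=\ip{c}{e}/\|e\|^2$ is uniform on $[-\frac12,\frac12]$. Give two edges $e,f$ the same \emph{color} if $T_e=T_f$ almost surely or $T_e=-T_f$ almost surely. Orient the edges of color $i$ so that they share one variable $T_i$, and let $V_i$ be their span. The projection of $c$ onto $V_i$ is then $T_id_i$, for a vector $d_i\in V_i$ with
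\begin{equation}\label{eq:di}
\ip{d_i}{e}=\|e\|^2\qquad\text{for every edge }e\text{ of color }i.
\end{equation}

By Lemma~\ref{lem:polygon}, every $2$-face either has one color or is a rectangle whose opposite sides have equal colors. Fix a vertex $x_0$. For a vertex $x$, let $x^i$ be the sum of the steps of color $i$ along an edge path from $x_0$ to $x$. This sum vanishes around every $2$-face, so it does not depend on the path. Define $\Phi_i(z)=\ip{x^i}{z}$ for $z\in\cN(x)$. If $z$ lies in two such cones, the two vertices are joined by edges orthogonal to $z$. Hence $\Phi_i$ is well defined and continuous.

We have $\Phi=\ip{x_0}{\cdot}+\sum_i\Phi_i$, and $\nabla^2\Phi_i$ is the part of Equation~\ref{eq:hess} that comes from color $i$. Since $\nabla\Phi_i\in V_i$, the function $\Phi_i$ depends only on the projection onto $V_i$. Therefore
\begin{equation}\label{eq:splitpot}
\EE\,\Phi(\Theta-c)=\ip{x_0}{\Theta}+\sum_i\int_{-1/2}^{1/2}\Phi_i(\Theta-td_i)\,dt.
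\end{equation}
Differentiate twice and use Equation~\ref{eq:di}. For almost every $\Theta$,
\[
I\succeq\nabla^2M(\Theta)=\sum_i\ \sum_{e\text{ of color }i}\frac{ee^T}{\|e\|^2}\,\mathbf 1\big\{\Theta+[-\tfrac12,\tfrac12]d_i\text{ meets }\cN(e)\big\}.
\]
Rank-one orthogonal projections whose sum is at most $I$ are mutually orthogonal. Say that an edge of color $i$ is \emph{crossed from} $z$ if its wall meets the line $z+\RR d_i$. Walls are cones, so taking $\Theta=\varepsilon z$ with $\varepsilon$ small shows the following: for almost every $z$, the edges crossed from $z$, of all colors together, are mutually orthogonal.

For generic $z$, let $D_i$ be the sum of the crossed edges of color $i$. It is the difference between the values of $x^i$ at the two ends of the line $z+\RR d_i$. The vertices at those ends lie in the faces exposed by $d_i$ and $-d_i$. By Equation~\ref{eq:di}, these faces have no edge of color $i$, so $x^i$ is constant on each. Thus $D_i$ does not depend on $z$.

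Every edge is crossed from an open set of points $z$. Orthogonality now gives $\ip{D_i}{e}=\|e\|^2$ if $e$ has color $i$, and $\ip{D_i}{e}=0$ otherwise. The first identity shows that $D_i=d_i$, and the second that $d_i\perp V_j$ for $j\ne i$.

Let $d=\sum_id_i$. Its projection onto $V_i$ is $d_i$. Hence Equation~\ref{eq:splitpot} is unchanged when $c$ is replaced by $Td$, with a single $T$ uniform on $[-\frac12,\frac12]$. So $Td$ represents $\cX$, and Theorem~\ref{thm:line} applies.
\end{proof}

\subsection{Polytopes with an Acute Triangle}

The noise of an acute triangle charges each of its sides. We show that this makes the Hessian of the smoothed potential jump across a hyperplane, and that no other face can cancel the jump. Since the Hessian is constant inside $\cX$, the jump cannot take place there.

\begin{lemma}\label{lem:jump}
Let $c$ represent a polytope $\cX$, and let $S$ be a cyclic face. Almost surely on the event $\{c_S\in G_i\}$, the cone $c+\cN(\Delta_i)$ does not meet $\inte\cX$.
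\end{lemma}
\begin{proof}
See Appendix~\ref{app:jump}.
\end{proof}

\begin{lemma}\label{lem:facet}
A representable polytope with a cyclic facet $S$ is either a right prism over $S$ or a cyclic simplex.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:facet}.
\end{proof}

\begin{lemma}\label{lem:split}
Let $S$ be a cyclic face of the largest dimension in a representable polytope $\cX$. Then $\cX$ is an orthogonal product $S\times\cX'$.
\end{lemma}

\begin{proof}
Assume $S\neq\cX$. Let $\cX'$ be the projection of $\cX$ onto $(\lin S)^\perp$, and write $c=(c_S,c')$. The face $S$ is the fiber over a vertex of $\cX'$. Suppose that the fiber over a vertex $z$ is $S\times\{z\}$, and let $[z,z']$ be an edge of $\cX'$. Its preimage is a face of $\cX$ that has $S\times\{z\}$ as a facet. By Lemma~\ref{lem:facet} and the choice of $S$, this face is a right prism. So the fiber over $z'$ is $S\times\{z'\}$. The graph of $\cX'$ is connected, and hence $\cX\supseteq S\times\cX'$.

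Suppose that the inclusion is strict. Then some point of $\cX$ lies beyond a facet $G_i\times\cX'$ of the product, so $\relint G_i\times\inte\cX'\subseteq\inte\cX$. The event $\{c_S\in G_i\}$ has positive probability. Pick $c$ in this event such that $c_S$ is not a vertex and Lemma~\ref{lem:jump} holds for all the faces $S\times\{z\}$. Choose $\zeta'$ that exposes a single vertex $z$ of $\cX'$ and satisfies $c'+\zeta'\in\inte\cX'$. Then choose $\zeta$ as in (P3), so small that $(\zeta,\zeta')\in\cN(\Delta_i\times\{z\})$. The point $c+(\zeta,\zeta')$ is interior to $\cX$, which contradicts Lemma~\ref{lem:jump}.
\end{proof}

\section{Consequences for Online Linear Optimization}

Suppose that $c$ represents $\cX$. The expected action of FTPL with the perturbation $-\eta(c-o)$ is then the action of FTRL with the regularizer $\frac\eta2\|w-o\|^2$. On every reward sequence $\theta_1,\dots,\theta_T$, its expected regret is at most $\frac\eta2\rho^2+\frac1{2\eta}\sum_t\|\theta_t\|^2$. After tuning, this is $\rho\sqrt T$ for rewards in the unit ball, without the factor $N^{1/4}$ in the general Gaussian bound of \citet{ALST14}. We now specialize the classification to the standard settings.

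\paragraph{Continuous Perturbations}
FTPL is usually run with noise that has a density. Such noise almost never reproduces gradient descent.

\begin{corollary}\label{cor:density}
Let $c$ represent a convex body $\cX$. If $c$ is not confined to a hyperplane, then $\cX$ is a polytope, so Theorem~\ref{thm:main} applies. A convex body is represented by noise with a density if and only if it is a rectangular box.
\end{corollary}

\begin{proof}
For distinct extreme points $x,x'$, Lemma~\ref{lem:basic}(b) places $C$ in a slab of width $\|x-x'\|$. If $C$ is not in a hyperplane, the extreme points are thus uniformly separated, and there are finitely many.

If $c$ has a density, no $2$-face is an acute triangle. In the proof of Lemma~\ref{lem:colors}, each $V_i$ must then be the line $\RR d_i$. These lines are mutually orthogonal, and $\Phi=\ip{x_0}{\cdot}+\sum_i\Phi_i$ is the support function of a box. Conversely, a box is represented by its uniform distribution.
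\end{proof}

\paragraph{Experts Setting}
A linear change of variables turns any strongly convex quadratic regularizer into the Euclidean one, and affine terms only shift the noise. So Theorem~\ref{thm:main} covers all quadratic regularizers.

\begin{corollary}\label{cor:experts}
FTRL with a strongly convex quadratic regularizer $\cR$ on the simplex of $m$ experts is an FTPL algorithm if and only if, up to affine terms and a reordering of the experts,
\[
\cR(w)=\frac12\sum_{i=1}^{m-1}q_is_i^2\qquad\text{or}\qquad\cR(w)=\frac12\min_{t\in\RR}\sum_{i=1}^{m}q_i(s_i-t)^2,
\]
where $s_i=w_1+\dots+w_i$ and all $q_i>0$. The regularizer $\frac12\|w\|^2$ qualifies exactly when $m\le3$.
\end{corollary}

\begin{proof}
A simplex is not a nontrivial product. A Thales simplex is a single orthoscheme, because a chain whose hull contains an interior point uses every vertex. The two displayed forms are the metrics of an orthoscheme and of its projection along the hypotenuse. The equilateral triangle is acute. A regular simplex with $m\ge4$ has no right angle and violates (P2).
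\end{proof}

For three experts, the noise is a uniformly random permutation of $(U,1-U,0)$, with $U$ uniform on $[0,1]$.

\paragraph{Combinatorial Decision Sets}
A polytope with vertices in $\{0,1\}^N$ is a Thales polytope if and only if, after complementing some coordinates, its vertices are closed under union and intersection. To see this, complement so that the axis starts at $0$. A chain is then a nested family of sets, and it contains the level sets of every point of its hull. The midpoint of $x$ and $x'$ has the level sets $x\cap x'$ and $x\cup x'$. Conversely, every level set of a convex combination of vertices is a union of intersections of those vertices. So, apart from cyclic factors, the classical level-set method is the only case in which a $0/1$ polytope is representable.

\paragraph{Euclidean Balls}
For a ball of dimension at least two, Lemma~\ref{lem:basic}(b) forces $c$ to be the center, which does not represent it. Hence no set with a disc as a face is representable. This includes the real density matrices of size at least two. Similarly, Lemma~\ref{lem:polygon} excludes every polytope with a $2$-face of five or more sides, such as the permutahedra on three or more elements.

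\appendix

\section{Representable Sets}

\subsection{Proof of Lemma~\ref{lem:basic}}\label{app:basic}

Suppose that $c$ represents $\cX$, and let $y\in\cX$. Take points $\Theta_k\to y$ at which Equation~\ref{eq:rep} holds, with maximizers $W_k$. Any weak limit point of the laws of $(c,W_k)$ gives the required $W$.

Conversely, given $\Theta$, put $y=P_\cX(\Theta)$ and take the corresponding $W$. The variable $\ip{W-y}{\Theta-y}$ is nonpositive and has mean zero. So $W$ maximizes $\ip{\cdot}{\Theta-y}$ as well as $\ip{\cdot}{y-c}$, and hence it maximizes their sum $\ip{\cdot}{\Theta-c}$.

(a) If $y$ lies in a face $F$, then $\EE W=y$ forces $W\in F$ almost surely. The criterion just proved shows that $c_F$ represents $F$. On a segment, Equation~\ref{eq:rep} says that the distribution function is linear. By continuity, we also obtain
\begin{equation}\label{eq:face}
\Phi(y-c)=\Phi_F(y-c)\qquad\text{for all }y\in F\text{ and }c\in C.
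\end{equation}

(b) Equation~\ref{eq:face} with $F=\{x\}$ is the stated inequality. Suppose that $c\in C\setminus\cX$. Let $y=P_\cX(c)$, and let $F$ be the face exposed by $c-y$. Then $\Phi_F(y-c)=\min_{w\in\cX}\ip{w}{y-c}<\Phi(y-c)$, which contradicts Equation~\ref{eq:face}.

(c) Since $c$ is bounded, $\EE\,\Phi(\cdot-c)$ is finite. It and $M$ are Lipschitz functions with equal gradients almost everywhere, so they differ by a constant. Take $o=0$. At an extreme point $x$, the difference is $\|x\|^2-\frac12\|x\|^2$, so $\|x\|$ does not depend on $x$. Finally, $M$ is differentiable everywhere. An average of convex functions is differentiable at a point only if almost all of them are, which gives uniqueness at every $\Theta$.

(d) Fix a vertex $v$. The probability that $\ip{c-\Theta}{w-v}>0$ for all other vertices $w$ is the barycentric coordinate of $P_\cX(\Theta)$ at $v$. As $\Theta$ varies, this gives the joint survival function of $N$ linearly independent functionals of $c$. \qed

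\section{Cyclic Faces}

\subsection{Proof of Lemma~\ref{lem:jump}}\label{app:jump}

The case $N=2$ is immediate, so let $N\ge3$. Put $n=n_i$, translate so that $G_i\subset n^\perp$, and let a prime denote projection onto $n^\perp$. By Lemma~\ref{lem:cycle}, the variable $\ip{c}{n}\le0$ is not constant, and it has an atom at $0$, namely the event $\{c_S\in G_i\}$. It is therefore not uniform, so no edge of $\cX$ is parallel to $n$.

We slice Equation~\ref{eq:hess} by the hyperplanes $\ip{z}{n}=r$. Within the wall of $e$, the gradient of $\ip{z}{n}$ has length $\|e'\|/\|e\|$. So $\partial_n^2\Phi=\omega_r(dz')\,dr$, where
\[
\omega_r=\sum_e\frac{\ip{e}{n}^2}{\|e'\|}\,\vol_{N-2}\big|_{\{z':\,z'+rn\in\cN(e)\}}.
\]
These measures are uniformly bounded on bounded sets, and they are weakly continuous in $r\ne0$.

As $r\to0$ from one side, the slice of $\cN(e)$ tends to $\cN(e)\cap n^\perp$ if the wall meets that side of $n^\perp$. Otherwise the slice is empty. The two limiting measures thus differ only if $\cN(e)\cap n^\perp$ is a facet of $\cN(e)$. This happens exactly when it equals $\cN(\Gamma)$ for a $2$-face $\Gamma\supset e$ with $n\in\lin\Gamma$. Hence
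\[
\omega_{0+}-\omega_{0-}=\sum_{\Gamma:\,n\in\lin\Gamma}j(\Gamma)\,\vol_{N-2}\big|_{\cN(\Gamma)},
\qquad
j(\Gamma)=\sum_{e\subset\Gamma}\pm\frac{\ip{e}{n}^2}{\|e'\|}.
\]
Here the sign is that of the inner product of $n$ with the outer normal of $e$ in $\Gamma$.

We now go through the cases of Lemma~\ref{lem:polygon}. For a rectangle, opposite sides cancel and $j(\Gamma)=0$. Case (ii) cannot occur, since it would make $\ip{c}{n}$ uniform or constant. For an acute triangle, the atom of $\ip{c}{n}$ at its maximum forces $n$ to be the outer normal of a side. That side contributes $0$ and the other two have negative sign, so $j(\Gamma)<0$. In particular, $j(\Delta_i)<0$.

Let $\chi\ge0$ be a continuous function on $n^\perp$ with compact support in $n^\perp\cap\inte\cX$. On $\inte\cX$ we have $\EE\,\partial_n^2\Phi(\cdot-c)=\partial_n^2M=1$. So for almost every small $s$,
\[
\int_{n^\perp}\chi=\EE\int\chi(c'+z')\,\omega_{s-\ip{c}{n}}(dz').
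\]
Let $s\to0$ from each side and subtract. By dominated convergence,
\[
0=\EE\Big[\mathbf 1\{c_S\in G_i\}\sum_\Gamma j(\Gamma)\int_{\cN(\Gamma)}\chi(c+\zeta)\,d\zeta\Big].
\]
No term is positive, so the term of $\Delta_i$ vanishes almost surely. Apply this to countably many $\chi$ whose positivity sets cover $n^\perp\cap\inte\cX$. Since $\cN(\Delta_i)\subset n^\perp$ is convex of dimension $N-2$, the lemma follows. \qed

\subsection{Proof of Lemma~\ref{lem:facet}}\label{app:facet}

It is enough to find the prism or the simplex inside $\cX$, for the following reason.

\begin{lemma}\label{lem:nocap}
Let $Z\subseteq\cX$ be a full-dimensional cyclic simplex, or a full-dimensional right prism over a cyclic simplex. If $Z$ and $\cX$ share a vertex and $c$ represents both, then $\cX=Z$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:basic}(c), $\EE\,\Phi_Z(y-c)=\EE\,\Phi_\cX(y-c)$ for $y\in Z$. Since $\Phi_Z\le\Phi_\cX$, the two functions agree on $Z-C$. This set contains a positive multiple of every outer facet normal of $Z$. For the normals $n_j$, use the altitudes in (P2). For the two ends of a prism, use a point of $C$ at an intermediate height. So $\cX$ satisfies every facet inequality of $Z$.
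\end{proof}

We prove Lemma~\ref{lem:facet} by induction on the number $m$ of vertices of $S$. Let $\nu$ be the inner unit normal of $S$, and write $c=c_S+h\nu$ with $h\ge0$. Let $K_i\ne S$ be the other facet of $\cX$ that contains $G_i$. Call a facet \emph{upright} if it is perpendicular to $S$. We first show:
\begin{equation}\label{eq:ridge}
\text{if $K_i$ is not upright, then $h=0$ almost surely on }\{c_S\in G_i\}.
\end{equation}
If the dihedral angle at $G_i$ is acute, this follows from $C\subseteq\cX$. Suppose that it is obtuse, and take a typical $c$ with $c_S\in G_i$ and $h>0$. Choose $\zeta$ as in (P3), so small that $\zeta-s\nu\in\cN(\Delta_i)$ for all $s\ge h/2$. For small $\varepsilon>0$, the point $c+\zeta-(h-\varepsilon)\nu=c_S+\zeta+\varepsilon\nu$ is interior to $\cX$. This contradicts Lemma~\ref{lem:jump}.

\paragraph{Case 1: $\PP(h=0)=0$}
By Equation~\ref{eq:ridge}, every $K_i$ is upright, so $c_{K_i}$ does not charge $G_i$. The noise of a cyclic simplex charges all of its facets, so $K_i$ is not cyclic.

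If $m\ge4$, induction gives $K_i=G_i\times[0,H]$, with $h$ uniform on $[0,H]$. Hence $\cX\supseteq S\times[0,H]$.

If $m=3$, write $G_i=[v,w]$. By Lemma~\ref{lem:polygon}, $K_i$ is a rectangle, or it is of type (ii) with a right angle at one end of $G_i$. In both cases $h$ is uniform on an interval $[0,H]$. Moreover, either $v+H\nu\in K_i$, or the axis of $K_i$ is $[v,w+H\nu]$ and
\[
h=H\ip{c-v}{w-v}/\|w-v\|^2.
\]
The second alternative cannot hold for both sides of $S$ at $v$, because $c_S$ does not lie on a line. So again $\cX\supseteq S\times[0,H]$.

In both situations $c$ represents this prism, and Lemma~\ref{lem:nocap} shows that $\cX$ equals it.

\medskip
In the two remaining cases, $c_{K_i}$ charges $G_i$ for every $i$. For an upright facet this is the assumption $\PP(h=0)>0$, and otherwise it is Equation~\ref{eq:ridge}. By induction and Lemma~\ref{lem:polygon}, each $K_i$ is then cyclic, or else $m=3$ and $K_i$ is a right triangle with hypotenuse $G_i$.

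\paragraph{Case 2: $\PP(h=0)=1$}
We show that this is impossible. First we find a cyclic facet $K\ne S$ that is not upright. If some $K_i$ is not upright, then $c_{K_i}$ is an injective affine image of $c_S$. It does not lie on a line, so we can take $K=K_i$.

If every $K_i$ is upright, none is cyclic, because the noise of a cyclic simplex spans it. Then $m=3$, the three $K_i$ are right triangles, and $\cX\subseteq S\times[0,\infty)$. No edge of $\cX$ is parallel to $\nu$, since $h$ is constant. So at a vertex $v$ of $S$ the two adjacent $K_i$ do not share an edge, and a fourth facet $K$ contains $v$. It is not upright, since the only upright planes that support $\cX$ in a facet pass through the sides of $S$. Any two edges at $v$ form an acute angle, because they point into the product of an acute sector and a half-line. Thus $K$ is not a rectangle, and $c_K$ does not lie on a line. By Lemma~\ref{lem:polygon}, $K$ is an acute triangle.

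The projection onto the hyperplane of $K$ maps the cycle of $S$ bijectively onto the cycle of $K$, so it maps vertices to vertices. Let $g$ denote height above $K$. If $v_j\notin K$, then $v_j$ and its projection both lie on the circumsphere, so $g(v_j)=2g(o)>0$. The barycentric coordinates of $o=\EE c$ in $S$ are $\lambda_j=(q_j+q_{j+1})/2<\frac12$. Expanding $g(o)=\sum_j\lambda_jg(v_j)$ gives
\[
\sum_{j:\,v_j\notin K}\lambda_j=\tfrac12.
\]
But $K$ either misses exactly one vertex of $S$ or contains exactly one. This contradicts $\lambda_j<\frac12$.

\paragraph{Case 3: $0<\PP(h=0)<1$}
Every upright $K_i$ is now cyclic, since an upright right triangle would force $h=0$. Choose a cycle edge $e$ of $S$ with $\PP(h>0,\,c_S\in e)>0$. By Equation~\ref{eq:ridge}, the $m-2$ facets $K_i$ with $G_i\supseteq e$ are upright. We claim that, up to null sets,
\begin{equation}\label{eq:lift}
\{h>0\}=\{c_S\in e\}.
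\end{equation}

Let $m\ge4$, write $c_S=v(t)_S$, and let $K_i$ be upright. The event $\{h>0\}$ says that $c_{K_i}$ lies on one of the two cycle edges at the vertex of $K_i$ outside $G_i$. These two edges project onto one cycle edge of $G_i$. So $\{h>0\}=\{t\in A\}$ for an arc $A$ between consecutive marks of $G_i$. The same holds for a second upright facet $K_j$. Hence $A$ has no mark of $S$ in its interior, and it is the arc of $e$.

Let $m=3$ and $e=[v_1,v_2]$. Let $K,K',K''$ be the facets adjacent to $S$ along $e$, $[v_1,v_3]$ and $[v_2,v_3]$. The noise of $K$ is supported on all of $\partial K$, and $S$ is acute. So $C$ contains points with $h>0$ arbitrarily close to $v_2$. If $K'$ were upright, such points would project into its interior, whereas $c_{K'}\in\partial K'$. Thus $K'$ is not upright, and by symmetry neither is $K''$. Equation~\ref{eq:ridge} now gives
\[
[v_1,v_3]\cup[v_2,v_3]\subseteq C\subseteq\partial S\cup\partial K.
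\]
The point $v_2\in C$ does not project onto the side $[v_1,v_3]$ of $K'$, so $K'$ is acute. Since $\cX$ has adjacent triangular facets, it is not a prism. Hence Case 3 also applies with $K'$ in place of $S$. What we have just proved then gives $C\subseteq\partial K'\cup\partial K^*$ for a facet $K^*$ perpendicular to $K'$. This facet contains $[v_2,v_3]$ and is not $S$, so $K^*=K''$. Neither $K'$ nor $K''$ contains $e$. Therefore $c$ does not charge $e$, which proves Equation~\ref{eq:lift}.

Finally, let $K\supset e$ be an upright facet among the $K_i$, and let $x$ be its vertex outside $S$. Put $q=\PP(c_S\in e)$. By Equation~\ref{eq:lift}, the two cycle edges of $K$ at $x$ join it to the ends of $e$, and their masses $a,b$ sum to $q$. Computing $\|e\|^2=\sigma^2q(1-q)$ in both $S$ and $K$ shows that they have the same scale $\sigma$. By Equation~\ref{eq:height}, $x$ then has the same foot and the same height over $S$ as the point $v(t^*)$, where $t^*$ divides the arc of $e$ in the ratio $a:b$. So $Z=\conv(S\cup\{x\})$ is a cyclic simplex.

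We have $c=c_S$ when $c_S\notin e$, and $c=c_K$ when $c_S\in e$. Thus $c$ is the noise of Lemma~\ref{lem:cycle} for $Z$, and Lemma~\ref{lem:nocap} gives $\cX=Z$. \qed

\end{document}
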